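# Fragmentation of Latent Classes in Regularized Nonparametric Mixing Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete estimate of a mixing distribution divides a population into latent classes. To harmonize test scores, Wilkins-Reeves, Chen and Chan smooth these classes with a reverse Kullback–Leibler penalty of weight $\mu$. We ask how large $\mu$ must be before a class breaks up. We first show, uniformly over all data sets of size $n$, that their estimator describes the Dirichlet process mixture posterior with concentration $\alpha=\mu n$. We then locate a phase transition in the clusters of that posterior. For a scalar trait it occurs at $\alpha\asymp n^{1/3}$ if the score distribution lies on the boundary of the feasibility region, and at $\alpha\asymp n^{1/2}$ if it lies outside. In both critical windows a nondegenerate class splits like the excursions of a Brownian bridge with an explicit local time. For traits of dimension at least three, classes can survive at $\alpha\asymp n$, and each nondegenerate atom of the regularized solution is then exactly one giant cluster.

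**Keywords:** Latent Trait Model, Dirichlet Process Mixture, Regularized Maximum Likelihood, Brownian Fragmentation.

## 1. Introduction

A latent class is a group of individuals who share one value of an unobserved trait. Such classes arise whenever a mixing distribution is fitted by nonparametric maximum likelihood, since there is always a discrete maximizer (Laird, 1978; Lindsay, 1983). They are an obstacle in data harmonization, where scores are converted by matching the quantiles of two continuous traits.

Wilkins-Reeves, Chen and Chan (2021) therefore subtract $\mu\,\mathcal D(U\|P)$ from the average log-likelihood, where $U$ is uniform. For their smooth measurement models, any $\mu>0$ replaces the point masses by peaks of a density. When does such a peak stop representing a class of individuals?

To give the question a meaning we need a model that assigns individuals to classes, and the penalty suggests one. It is the large deviation rate function of the Dirichlet process (Lynch and Sethuraman, 1987; Ganesh and O'Connell, 2000), and Perrault et al. (2024) proved the corresponding nonasymptotic upper bound. Large deviation theory leaves an error of $o(\alpha)$ at a fixed target, which is too coarse when the peaks sharpen with $n$. We prove a lower bound with logarithmic error, uniformly in the target. This ties the regularized estimator to a Dirichlet process mixture posterior, whose clusters we can study.

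Much is known about these clusters for other choices of $\alpha$. For fixed $\alpha$, their number is inconsistent (Miller and Harrison, 2014), with quantitative bounds due to Yang et al. (2019). Ascolani (2026) showed for well-specified finite location mixtures that the mass outside the leading components nevertheless vanishes. Ohn and Lin (2023) let $\alpha$ tend to zero, and Ascolani et al. (2023) give it a prior. We know of no earlier result that locates the concentration at which the large clusters break up, or that gives the law of the fragments.

Section 2 connects the estimator to the posterior. Sections 3 and 4 treat scalar and multivariate traits. All proofs are in the supplement.

## 2. Methods

We observe scores $Y_1,\dots,Y_n\in\{0,\dots,N\}$ with empirical distribution $\hat p$. The trait $\gamma$ lies in $\Theta=[0,1]^d$, and $U$ is uniform on $\Theta$. The measurement model is $A_y(\gamma)=p_A(y\mid\gamma)$. Each $A_y$ is assumed to be $C^2$ and not identically zero.

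Write $P(f)=\int f\,dP$, and let $q_P=P(A)$ be the implied score distribution. Integrals over $\Theta$ with no stated measure are against $U$.

### 2.1. Regularized Latent Trait Model

The regularized likelihood is
$$
\ell_{n,\mu}[P]=\ell_n[P]-\mu\,\mathcal D(U\|P),\qquad \ell_n[P]=\sum_y\hat p(y)\log q_P(y).
$$
Here $\mathcal D(U\|P)=-\int\log g$, where $g$ is the density of the absolutely continuous part of $P$. Let $D_P=\sum_y\hat p(y)A_y/q_P(y)$ be Lindsay's gradient function.

**Lemma 2.1.** *For $\mu>0$ a maximizer exists, and $P$ is a maximizer if and only if*
$$
(1+\mu-D_P)\,dP=\mu\,dU. \tag{1}
$$
*The function $v=1+\mu-D_P$ is the same for all maximizers and is nonnegative. Every maximizer is the sum of the density $g^*=\mu/v$ and a measure on the null set $\{v=0\}$.*

Fix a maximizer $P^*$ and put $q^*=q_{P^*}$.

### 2.2. Dirichlet Process Latent Trait Model

Consider the hierarchical model
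$$
P\sim \mathrm{DP}(\alpha U),\qquad \gamma_i\mid P\overset{iid}{\sim}P,\qquad Y_i\mid\gamma_i\sim p_A(\cdot\mid\gamma_i),\qquad \alpha=\mu n .
$$
Let $\Pi$ be its posterior and $m_n$ its marginal likelihood. A **cluster** is a maximal set of individuals with equal $\gamma_i$, and $K_n$ is the number of clusters.

**Theorem 2.2.** *There is a constant $C$, depending only on the measurement model, such that the following hold for every $n\ge2$, every data set and every $1\le\alpha\le n^2$.*

*(a) The marginal likelihood satisfies $n\ell_{n,\mu}[P^*]-C\log n\le\log m_n\le n\ell_{n,\mu}[P^*]$.*

*(b) For $s>0$, $\ \Pi\big(\sum_y\hat p(y)(q_P(y)-q^*(y))^2>s\big)\le n^Ce^{-ns/2}$.*

*(c) The posterior law of the reweighted measure $vP/P(v)$ is at most $n^C\,\mathrm{DP}(\alpha U)$.*

*(d) For $s>0$, $\ \mathbb E_\Pi s^{K_n}\le n^Ce^{(s-1)\Lambda}$, where $\Lambda=\alpha\log(1+n/\alpha)-\alpha\,\mathcal D(U\|P^*)$.*

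**Remark.** By (d) and Chernoff's bound, $K_n=\Lambda+O(\sqrt{\Lambda\log n}+\log n)$ with posterior probability at least $1-1/n$. The prior mean of $K_n$ is $\alpha\log(1+n/\alpha)+O(1)$. Thus the fitted penalty counts the clusters that the data remove.

## 3. Fragmentation of latent classes

From now on the scores are i.i.d. from a distribution $p_0$ with positive entries. In this section $d=1$.

**Definition 3.1 (Polynomial Model).** The measurement model is **polynomial** if $A_0,\dots,A_N$ form a basis of
$$
\mathcal L=\{R(\tau(\gamma))/S(\gamma):R\text{ a polynomial of degree at most }N\}
$$
for smooth functions with $\tau'>0$ and $S>0$.

The binomial model is polynomial with $\tau(\gamma)=\gamma$. So is the Gaussian measurement kernel model with bandwidth $h$, for which $\tau(\gamma)=e^{N\gamma/h^2}$.

### 3.1. Position relative to the feasibility region

The first-order feasibility region is $\mathrm{conv}(\Gamma)$, where $\Gamma=\{A(\gamma):\gamma\in[0,1]\}$. Its interior and boundary are taken in the affine hull of the simplex. Let $q_0$ maximize $\sum_y p_0(y)\log q(y)$ over this region.

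Unless $p_0$ is interior, $q_0$ is a boundary point. A supporting hyperplane then gives a nonzero $f\ge0$ in $\mathcal L$ that vanishes on the support of every mixing distribution for $q_0$. Since $f$ has at most $N$ zeros, polynomial interpolation shows that this mixing distribution is unique. We write it as
$$
P_0=\sum_jw_j\delta_{\sigma_j},\qquad w_j>0 .
$$
Its support points are the population latent classes. We define a scale $\lambda_n$ and a profile $\psi\in\mathcal L$ as follows.

**Exterior case.** If $p_0\notin\mathrm{conv}(\Gamma)$, set $\lambda_n=1$ and $\psi=1-\sum_yp_0(y)A_y/q_0(y)$.

**Boundary case.** If $p_0$ is a boundary point, set $\lambda_n=\sqrt{\alpha/n}$. For $f=\sum_yf_yA_y$ put $\|f\|^2=\sum_yp_0(y)f_y^2$, and let
$$
\psi=\arg\max_{f\in\mathcal F}\Big\{\int\log f-\tfrac12\|f\|^2\Big\},\qquad \mathcal F=\{f\in\mathcal L:f\ge0,\ P_0(f)=0\}.
$$
This is the case of a correctly specified and identified finite mixture.

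### 3.2. The critical window

For $0<t<\infty$, let $\mathsf{Br}(t)$ be the law of the ranked points of a Poisson process on $(0,\infty)$ with intensity $t(2\pi)^{-1/2}x^{-3/2}dx$, conditioned to sum to one. It is the law of the ranked excursion lengths of a Brownian bridge given local time $t$ at zero. A size-biased pick from it is distributed as $Z^2/(Z^2+t^2)$, with $Z$ standard normal (Aldous and Pitman, 1998; Pitman, 2003). Let $\mathsf{Br}(0)$ and $\mathsf{Br}(\infty)$ be the point masses at $(1,0,0,\dots)$ and $(0,0,\dots)$.

**Theorem 3.2.** *Suppose the model is polynomial, $\alpha/\log n\to\infty$ and $\alpha/n\to0$. For almost every sequence of scores the following hold under $\Pi$.*

*(a) If $p_0$ is interior to $\mathrm{conv}(\Gamma)$, the largest cluster has size $o(n)$ in probability.*

*(b) Otherwise, let $\sigma_j\in(0,1)$ satisfy $\psi''(\sigma_j)>0$. In the boundary case this inequality always holds. Fix a closed neighborhood of $\sigma_j$ containing no other support point. Let $X_j$ be the ranked sizes of the clusters located in it, divided by $nw_j$. If*
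$$
t_{j,n}:=\frac{2\pi\alpha}{\sqrt{n\lambda_nw_j\psi''(\sigma_j)}}\longrightarrow t\in[0,\infty],
$$
*then $X_j$ converges in law to $\mathsf{Br}(t)$ in the supremum norm. The sequences $X_j$ for different such $j$ are asymptotically independent.*

A class is therefore a single cluster, up to $o(n)$ individuals, below the following thresholds. Above them it contains no cluster of order $n$.

| Position of $p_0$ | Critical $\alpha$ | Critical $\mu$ |
|---|---|---|
| boundary | $n^{1/3}$ | $n^{-2/3}$ |
| exterior | $n^{1/2}$ | $n^{-1/2}$ |

**Example.** Take the binomial model with $N=2$ and $p_0=(\frac{1-s}2,s,\frac{1-s}2)$. For $s<\frac12$ we are in case (a). For $s\ge\frac12$ we have $P_0=\delta_{1/2}$, and
$$
s=\tfrac12:\quad \psi=(2\gamma-1)^2,\qquad t_n^2=\frac{\pi^2}{2}\sqrt{\alpha^3/n};
$$
$$
s>\tfrac12:\quad \psi=(2s-1)(2\gamma-1)^2,\qquad t_n^2=\frac{\pi^2\alpha^2}{2(2s-1)n}.
$$
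In particular, suppose everyone tosses a fair coin twice and $\alpha=an^{1/3}$. The posterior probability that two randomly chosen individuals share a cluster tends to $\mathbb E[Z^2/(Z^2+\pi^2a^{3/2}/2)]$.

## 4. Multivariate latent traits

When $d=1$, the Lipschitz function $v$ cannot vanish, because $1/v$ is integrable. When $d\ge3$ a quadratic zero is possible, and $P^*$ can have atoms. Such singular parts are familiar in Burg entropy maximization (Borwein and Lewis, 1993). We show what they mean for the individuals in the sample.

Fix $\mu>0$, and let $v_0$ be the function of Lemma 2.1 with $p_0$ in place of $\hat p$.

**Theorem 4.1.** *Let $d\ge3$ and $\alpha=\mu n$. Suppose $v_0$ has finitely many zeros $\sigma_1,\dots,\sigma_m$, with $m\ge0$. Suppose they are interior, have positive definite Hessians, and have linearly independent vectors $A(\sigma_j)$. Then the population maximizer is unique and equals*
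$$
P_\mu=(\mu/v_0)\,U+\sum_jw_j\delta_{\sigma_j}
$$
*for some $w_j\ge0$. For almost every sequence of scores, in posterior probability, each $j$ with $w_j>0$ has one cluster of size $(1+\mu)w_jn+o(n)$ located at $\sigma_j+o(1)$. The largest remaining cluster has size $o(n)$.*

**Example.** Take a binary item with $A_1=(1-b)/2$, where $b(\gamma)=|\gamma-\sigma|^2/d$ and $\sigma$ is interior. Let everyone have trait $\sigma$, so that $p_0=(\frac12,\frac12)$. Put $I=\int1/b\in(1,\infty)$.

With $\bar b=P(b)$, the population gradient function is $(1-\bar bb)/(1-\bar b^2)$. Thus $v_0$ can vanish only at $\sigma$, and this forces $\bar b=\sqrt{\mu/(1+\mu)}$, density $\bar b/b$, and $\bar bI\le1$. Conversely, if this value of $\bar b$ satisfies $\bar bI\le1$, then $(\bar b/b)U+(1-\bar bI)\delta_\sigma$ solves (1). The fraction of individuals in the largest cluster therefore tends to
$$
\big(1+\mu-I\sqrt{\mu(1+\mu)}\big)_+ ,
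$$
which is positive exactly when $\mu<1/(I^2-1)$.

**Remark.** The role of dimension three parallels the appearance of long cycles in the ideal Bose gas (Sütő, 1993). Here each condensate forms a single cluster.

## 5. Discussion

Any positive regularization makes the scalar estimator continuous, but the associated posterior keeps its classes until $\mu$ reaches $n^{-2/3}$ or $n^{-1/2}$. The larger threshold belongs to infeasible measurement models. Classes created by misspecification therefore withstand more regularization than true ones.

Our constants depend on the measurement model, and $N$ is fixed. The fragmentation results do not cover $\alpha=O(\log n)$, classes at the endpoints of $[0,1]$, exterior classes with $\psi''(\sigma_j)=0$, or $d=2$.

## References

Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.* 26.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

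Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* 110.

Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* 3.

Ganesh, A. J. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.

Laird, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *J. Amer. Statist. Assoc.* 73.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Lynch, J. and Sethuraman, J. (1987). Large deviations for processes with independent increments. *Ann. Probab.* 15.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* 15.

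Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* 29.

Perrault, P., Belomestny, D., Ménard, P., Moulines, É., Naumov, A., Tiapkin, D. and Valko, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

Pitman, J. (2002). Poisson–Dirichlet and GEM invariant distributions for split-and-merge transformations of an interval partition. *Combin. Probab. Comput.* 11.

Pitman, J. (2003). Poisson–Kingman partitions. *IMS Lecture Notes Monogr. Ser.* 40.

Sütő, A. (1993). Percolation transition in the Bose gas. *J. Phys. A* 26.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185.

Wilkins-Reeves, S., Chen, Y.-C. and Chan, K. C. G. (2021). Data harmonization via regularized nonparametric mixing distribution estimation. arXiv:2110.06077.

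Yang, C.-Y., Xia, E., Ho, N. and Jordan, M. I. (2019). Posterior distribution for the number of clusters in Dirichlet process mixture models. arXiv:1905.09959.

# Supplement

Positive constants $c,C$ may change from line to line. The total mass of a measure $G$ is written $|G|$.

## A. A Uniform Lower Bound for the Dirichlet Process

The gamma process $G_\beta=\sum t\,\delta_\gamma$ is a sum over a Poisson process with intensity $\nu=\beta t^{-1}e^{-t}dt\,dU$. The measure $G_\beta/|G_\beta|$ has law $\mathrm{DP}(\beta U)$ and is independent of $|G_\beta|\sim\mathrm{Gamma}(\beta)$.

We use the quasi-invariance theorem of Tsilevich, Vershik and Yor (2001). If $f>0$ and $\int|\log f|<\infty$, the law of $fG_\beta$ has density
$$
G\mapsto\exp\Big\{-\beta\int\log f+|G|-G(1/f)\Big\} \tag{2}
$$
with respect to the law of $G_\beta$.

**Lemma A.1.** *Let $\phi:\Theta\to\mathbb R^k$ be bounded and measurable, and let $\beta>0$. With probability at least $\frac12e^{-8k^2}$ there is a function $u:\Theta\to[-\frac12,\frac32]$ such that*
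$$
G_\beta(\phi)=\beta\int\phi\,(1-u),\qquad \beta\int u^2\le32k^2 .
$$

*Proof.* We may assume that the coordinates of $\phi$ are linearly independent in $L^1(U)$. Put $x=t\phi(\gamma)$. Borrowing the scatter normalization of Kent and Tyler (1991), minimize
$$
\int\log(1+x^TMx)\,d\nu-4k\log\det M
$$
over positive definite matrices $M$.

By independence and compactness, $U(|\mathbf e^T\phi|\ge c)\ge c$ for all unit vectors $\mathbf e$. So the integral is at least $c\log^2\|M\|$ for large $\|M\|$, and the minimum is attained. After replacing $\phi$ by $M^{1/2}\phi$, stationarity reads
$$
\int\frac{xx^T}{1+|x|^2}\,d\nu=4k\,\mathrm{Id}. \tag{3}
$$
Taking traces gives $\int\min(1,|x|^2)\,d\nu\le8k^2$.

With probability at least $e^{-8k^2}$, no Poisson point has $|x|>1$. Independently, by Chebyshev's inequality, the vector
$$
\zeta=\int_{|x|\le1}x\,d\nu-\sum_{|x|\le1}x
$$
satisfies $|\zeta|\le4k$ with probability at least $\frac12$. When both events occur, set
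$$
\omega=1_{\{|x|>1\}}+\frac{x^T\zeta}{4k(1+|x|^2)} .
$$
Then $-\frac12\le\omega\le\frac32$ and $|\omega|\le2\min(1,|x|)$. By (3), $G_\beta(\phi)=\int x(1-\omega)\,d\nu$.

Take $u(\gamma)=\int_0^\infty\omega e^{-t}dt$. The Cauchy–Schwarz inequality and $\int te^{-t}dt=1$ give $\beta\int u^2\le\int\omega^2d\nu\le32k^2$. ∎

**Lemma A.2.** *There is $C$, depending only on the measurement model, with the following property. Let $\alpha\ge1$ and $0<\delta\le\frac12$, and let $P'$ be a probability measure that dominates some positive multiple of $U$. Then, for $P\sim\mathrm{DP}(\alpha U)$,*
$$
\Pr(\|q_P-q_{P'}\|_1\le\delta)\ge(\delta/\alpha)^Ce^{-\alpha\mathcal D(U\|P')}.
$$

*Proof.* Call $(g,H)$ admissible if $g$ is bounded above and away from zero, and $H$ is a measure with $H\ge gU$ and $|H|\le\alpha$. Define
$$
I_\beta(g,H)=|H|-\beta-\beta\int\log(g/\beta),
$$
$$
\pi_\beta=\inf_{(g,H)}e^{I_\beta(g,H)}\Pr\big(\|G_\beta(A)-H(A)\|_1\le\delta/2\big).
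$$

**Doubling $\beta$.** Write $G_{2\beta}=G+G'$, with independent copies of $G_\beta$, and put $f=g/(2\beta)$. By (2), the probability that appears in $\pi_{2\beta}$ equals
$$
\mathbb E\Big[e^{\beta\int\log f+|G|-G(f)}\Pr\big(\|G(fA)+G'(A)-H(A)\|_1\le\delta/2\ \big|\ G\big)\Big].
$$
Apply Lemma A.1 to $G$ with $\phi=(fA,1)$. On its event, set
$$
g'=\beta f(1+u),\qquad H'=H-gU+g'U .
$$
Then $H'(A)=H(A)-G(fA)$, $\ |H'|=|H|-G(f)$ and $|G|=\beta-\beta\int u$. The pair $(g',H')$ is admissible, so the conditional probability is at least $\pi_\beta e^{-I_\beta(g',H')}$. Moreover,
$$
\beta\int\log f+|G|-G(f)-I_\beta(g',H')=-I_{2\beta}(g,H)-\beta\int\{u-\log(1+u)\}.
$$
Since $u-\log(1+u)\le u^2$ for $u\ge-\frac12$, we obtain $\pi_{2\beta}\ge c\,\pi_\beta$, with $c$ depending only on $N$.

**Case $\frac12<\beta\le1$.** Jensen's inequality gives $I_\beta\ge|H|-1-\log(2\alpha)$. By Carathéodory's theorem, $H(A)=\sum_{i=0}^Ns_iA(\theta_i)$ with $s_i\ge0$ and $\sum s_i=|H|$.

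Let $B_i$ be the ball in $\Theta$ of radius $\eta=c\delta/\alpha$ about $\theta_i$. Decompose $G_\beta$ into independent gamma processes $G^i$ with shape measures $\beta U|_{B_i}/(N+1)$, and a remainder.

A gamma density with shape $a\le1$ is at least $ae^{-x}/(\alpha+1)$ on $(0,\alpha+1]$. Hence
$$
\Pr(|G^i|\in[s_i,s_i+\eta])\ge c\,\eta^{d+1}e^{-s_i}/\alpha .
$$
The remainder has mass at most $\eta$ with probability at least $1-e^{-\eta}$. Since $A$ is Lipschitz, these events together imply $\|G_\beta(A)-H(A)\|_1\le C\alpha\eta\le\delta/2$. Thus $\pi_\beta\ge(\delta/\alpha)^C$.

**Conclusion.** After $\lceil\log_2\alpha\rceil$ doublings, $\pi_\alpha\ge(\delta/\alpha)^C$. Take $H=\alpha P'$, and let $g$ increase through truncations to the density of its absolutely continuous part. Finally, $\|G_\alpha(A)-\alpha q_{P'}\|_1\le\delta/2$ implies $\|q_P-q_{P'}\|_1\le\delta$ for $P=G_\alpha/|G_\alpha|$. ∎

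## B. Splitting and Merging Posterior Atoms

Write $P=\sum_ax_a\delta_{\theta_a}$, and let $n_a$ be the number of individuals with $\gamma_i=\theta_a$. Given the traits, $P\sim\mathrm{DP}(\alpha U+\sum_i\delta_{\gamma_i})$. The Dirichlet second moments give
$$
\mathbb E_\Pi\sum_a\Big(x_a-\frac{n_a}{n+\alpha}\Big)^2\le\frac1{n+\alpha+1}. \tag{4}
$$
It therefore suffices to study the atoms of $P$.

For $u\in(0,1)$ and $\Delta\in\mathbb R^d$, **splitting** atom $a$ replaces it by mass $ux_a$ at $\theta_a+(1-u)\Delta$ and mass $(1-u)x_a$ at $\theta_a-u\Delta$. The inverse operation merges two atoms at their barycenter. Put
$$
\kappa=x_au(1-u),\qquad z=\kappa|\Delta|^2/2 .
$$
For a function $F(P,a,b)$ of a measure and an ordered pair of its atoms, let $F^{\rm sp}$ be its value at the split measure and the new pair.

The next lemma adapts the split-and-merge invariance of Poisson–Dirichlet laws (Pitman, 2002) to the posterior. Yang et al. (2019) use one-sided splitting comparisons for partitions.

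**Lemma B.1.** *Suppose $\hat p\to p_0$, $\alpha\ge1$ and $\mu$ is bounded. Suppose $v/\lambda_n\to\psi$ in $C^2$, where $\lambda_n\le1$ and $n\lambda_n^2/\log n\to\infty$. Let $\sigma$ be an interior point at which $\Sigma=\nabla^2\psi(\sigma)$ is positive definite. Let $J$ be the ball of radius $r_n\to0$ about $\sigma$, and write $a\in J$ for $\theta_a\in J$. Choose $\rho_n$ with $\sqrt{\log n/n}\ll\rho_n\ll\lambda_n$.*

*There are events $\mathcal E_n$ with $\Pi(\mathcal E_n)\to1$ such that, for uniformly bounded $F\ge0$,*
$$
\mathbb E_\Pi\sum_{a\ne b\in J}x_ax_bF
=o(1)+\alpha\,\mathbb E_\Pi\Big[1_{\mathcal E_n}\sum_{a\in J}x_a^2\int_0^1\!\!\int_{\mathcal S}F^{\rm sp}\,e^{-(1+o(1))n\lambda_n\kappa\,\Delta^T\Sigma\Delta/2}\,d\Delta\,du\Big]. \tag{5}
$$
*Here $\mathcal S$ is the set of $\Delta$ for which both new atoms lie in $J$ and $z\le2\rho_n$. The error in the exponent is uniform.*

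*Proof.* **The prior.** By Mecke's formula for the gamma process, ordered $l$-tuples of distinct atoms of a $\mathrm{DP}(\alpha U)$ measure have intensity
$$
\alpha^l(x_1\cdots x_l)^{-1}\Big(1-\sum_i x_i\Big)^{\alpha-1}dx\,d\theta,
$$
and the normalized remainder is an independent $\mathrm{DP}(\alpha U)$ measure. The splitting substitution has Jacobian $x_a$ in the masses and $1$ in the locations. Comparing $l=2$ with $l=1$ gives
$$
\mathbb E_{\rm DP}\sum_{a\ne b}x_ax_bF=\alpha\,\mathbb E_{\rm DP}\sum_ax_a^2\int_0^1\!\!\int F^{\rm sp}\,d\Delta\,du, \tag{6}
$$
where both new atoms must lie in $\Theta$. We apply this to $Fe^{n\ell_n}/m_n$.

**The likelihood along a split.** Fix $a$, $u$ and the direction $\mathbf e=\Delta/|\Delta|$, and write $P_z$ for the split measure. For $f\in C^2$, the mean value theorem gives
$$
\frac d{dz}P_z(f)=\mathbf e^T\nabla^2f(\xi)\,\mathbf e
$$
for some $\xi$ between the new atoms. In particular $|dq_{P_z}/dz|\le L_0$ for a constant $L_0$.

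Let $\mathcal E(s)=\{|q_P-q^*|\le s\rho_n\}$, put $L=1+2L_0$, and take $\mathcal E_n=\mathcal E(L)$. Theorem 2.2(b) gives $\Pi(\mathcal E(1))\to1$.

The entries of $q^*$ are bounded below, since $D_{P^*}\le1+\mu$. Hence on $\mathcal E(2L)$ we have $\nabla^2D_P=-\nabla^2v+O(\rho_n)$. As long as $P_z\in\mathcal E(2L)$ and both new atoms lie in $J$, it follows that
$$
\frac d{dz}\ell_n[P_z]=\mathbf e^T\nabla^2D_{P_z}(\xi)\,\mathbf e=-(1+o(1))\lambda_n\,\mathbf e^T\Sigma\,\mathbf e . \tag{7}
$$

**Widely separated pairs.** Consider pairs in $J$ with $z>2\rho_n$ whose split measure lies in $\mathcal E(1)$. On the right side of (6), shrink $\Delta$ along its ray so that $z$ becomes $z-\rho_n$. This map is injective, keeps both atoms in $J$, and has Jacobian $(1-\rho_n/z)^{(d-2)/2}\ge2^{-d/2}$.

The path stays in $\mathcal E(L)$, so by (7) the likelihood grows by a factor of at least $e^{cn\lambda_n\rho_n}$. All pairs together have posterior weight $\mathbb E_\Pi\sum_{a\ne b}x_ax_b\le1$. The pairs considered therefore have weight at most $2^{d/2}e^{-cn\lambda_n\rho_n}\to0$.

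**The remaining pairs.** If $z\le2\rho_n$ and the split measure lies in $\mathcal E(1)$, then the merged measure lies in $\mathcal E_n$. So, at a cost of $o(1)$, we may restrict the left side of (5) to pairs with $z\le2\rho_n$ and merged measure in $\mathcal E_n$. For these pairs the whole path lies in $\mathcal E(2L)$. Integrating (7) and applying (6) proves (5). ∎

## C. Proofs of the Main Results

### Proof of Lemma 2.1

The objective is weakly upper semicontinuous on a compact set and is finite at $U$, so a maximizer $P$ exists. For bounded $f$, its derivative along $(1+sf)P/(1+sP(f))$ at $s=0$ is $\mu U(f)-P(fv)$. This proves (1).

Equation (1) forces $v>0$ almost everywhere, hence $v\ge0$ everywhere, and gives the stated decomposition.

Conversely, assume (1), and let $P'$ have absolutely continuous part $g'U$. From $\log x\le x-1$,
$$
\ell_n[P']-\ell_n[P]\le\mu-P'(v),\qquad \mu\int\log(g'/g^*)\le P'(v)-\mu .
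$$
Adding these shows that $P$ is a maximizer. Strict concavity of the logarithm determines $q_P(y)$ whenever $\hat p(y)>0$, and hence determines $v$. ∎

### Proof of Theorem 2.2

**Lower bound in (a).** Since $g^*\ge\mu/(1+\mu)$ and $\mu\ge1/n$, every entry of $q^*$ is at least $c/n$. Apply Lemma A.2 with $P'=P^*$ and $\delta=c/n^2$. On its event $q_P\ge(1-1/n)q^*$, so $e^{n\ell_n[P]}\ge\frac14e^{n\ell_n[P^*]}$. The bound follows.

**Upper bound in (a), and parts (b) and (c).** Define
$$
V(P)=\sum_y\hat p(y)\Big\{\frac{q_P(y)}{q^*(y)}-1-\log\frac{q_P(y)}{q^*(y)}\Big\}\ge\frac12\sum_y\hat p(y)(q_P(y)-q^*(y))^2 .
$$
The inequality follows from Taylor's theorem, as all entries are at most one. With $x=P(v)/\mu$ we have
$$
n\ell_n[P]=n\ell_n[P^*]+\alpha(1-x)-nV(P).
$$

Let $Q$ be the law of $g^*G_\alpha/G_\alpha(g^*)$. Under $Q$, the measure $vP/P(v)$ has law $\mathrm{DP}(\alpha U)$. Integrating out the total mass in (2) gives
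$$
\frac{dQ}{d\mathrm{DP}}=e^{\alpha\mathcal D(U\|P^*)}x^{-\alpha}.
$$
Since $e^{\alpha(1-x)}\le x^{-\alpha}$,
$$
e^{n\ell_n[P]}\,d\mathrm{DP}\le e^{n\ell_{n,\mu}[P^*]}\,e^{-nV(P)}\,dQ .
$$
Integration gives the upper bound in (a). Dividing by the lower bound for $m_n$ gives $d\Pi\le n^Ce^{-nV}dQ$, which proves (b) and (c).

**Part (d).** Let $\mathcal Z(\beta)=\mathbb E\prod_iG_\beta(A_{Y_i})$. Expanding over ties, a partition with $K$ blocks contributes a multiple of $\beta^K$. Thus $\mathbb E_\Pi s^{K_n}=\mathcal Z(s\alpha)/\mathcal Z(\alpha)$.

Put $M=((n+\alpha)/e)^ne^{n\ell_n[P^*]}$. Apply $x\le be^{x/b-1}$ to each factor, with $b=(n+\alpha)q^*(Y_i)$. The Laplace functional of the gamma process gives
$$
\mathcal Z(s\alpha)\le M\,\mathbb E\,e^{G_{s\alpha}(D_{P^*})/(1+\mu)}=M\exp\Big\{s\alpha\int\log\frac{1+\mu}{v}\Big\}=Me^{s\Lambda}.
$$
On the other hand, by (a) and an integral comparison,
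$$
\mathcal Z(\alpha)=m_n\prod_{i=0}^{n-1}(\alpha+i)\ge m_n\frac{\alpha}{n+\alpha}\Big(\frac{n+\alpha}e\Big)^n\Big(1+\frac n\alpha\Big)^\alpha\ge n^{-C}Me^\Lambda .
$$
Dividing proves (d). ∎

### Proof of Theorem 3.2

Fix a sequence of scores with $\hat p-p_0=O(\sqrt{\log n/n})$. Almost every sequence has this property. We first determine the shape of the estimator.

**Lemma C.1.** *Under the hypotheses of Theorem 3.2, $q^*\to q_0$. In the interior case, $c\le v/\mu\le C$ for large $n$. In the other two cases, $v/\lambda_n\to\psi$ in $\mathcal L$. In the boundary case, $\psi''(\sigma_j)>0$ whenever $\sigma_j\in(0,1)$.*

*Proof.* Let $P_0$ be any mixing distribution for $q_0$. Comparing $P^*$ with $(1-\epsilon)P_0+\epsilon U$ gives
$$
\ell_n[P^*]\ge\ell_n[P_0]+\log(1-\epsilon)+\mu\log\epsilon .
$$
Since $\mu\to0$, this yields $q^*\to q_0$. The coefficients of $v$ are $v_y=1+\mu-\hat p(y)/q^*(y)$, which settles the exterior case.

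**Interior case.** For some $\epsilon>0$ and all large $n$, we can write $q^*=(1-\epsilon)q'+\epsilon q_U$ with $q'\in\mathrm{conv}(\Gamma)$. Since $v\ge0$ and $\sum_yv_yq^*(y)=\mu$, we get $\int v/\mu\le1/\epsilon$. So $v/\mu$ is bounded in the finite-dimensional space $\mathcal L$, and is uniformly Lipschitz. The inequality $\int\mu/v\le1$ then keeps it away from zero.

**Boundary case.** Here $v\to0$ and $\hat p-p_0=o(\sqrt\mu)$. Thus
$$
q^*(y)=\frac{\hat p(y)}{1+\mu-v_y}=p_0(y)(1+v_y)+o(\sqrt\mu+\|v\|).
$$
Put $\psi_n=v/\sqrt\mu$. For $f\ge0$ in $\mathcal L$,
$$
\int\frac f{\psi_n}\le\frac{P^*(f)}{\sqrt\mu}=\frac{P_0(f)}{\sqrt\mu}+\langle f,\psi_n\rangle+o\big(\|f\|(1+\|\psi_n\|)\big).
$$
For $f=\psi_n$ the middle expression equals one. Therefore $\psi_n$ is bounded, and each limit point $\tilde\psi$ lies in $\mathcal F$ and satisfies $\|\tilde\psi\|\le1$. Fatou's lemma gives
$$
\int f/\tilde\psi\le\langle f,\tilde\psi\rangle\qquad(f\in\mathcal F). \tag{8}
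$$
In particular $\tilde\psi\ne0$, since $\mathcal F\ne\{0\}$. For $f\in\mathcal F$,
$$
\int\log(f/\tilde\psi)\le\langle f,\tilde\psi\rangle-1\le\langle f,\tilde\psi\rangle-\|\tilde\psi\|^2\le\tfrac12\|f\|^2-\tfrac12\|\tilde\psi\|^2 ,
$$
and the last inequality is strict unless $f=\tilde\psi$. So $\tilde\psi$ is the unique maximizer $\psi$.

If $\psi''(\sigma_j)=0$ at some $\sigma_j\in(0,1)$, the zero has order at least four. Then $f=\psi/(\tau-\tau(\sigma_j))^2$ belongs to $\mathcal F$ and has $\int f/\psi=\infty$, contradicting (8). ∎

We now prove the theorem.

**Part (a).** Under $\mathrm{DP}(\alpha U)$, an atom larger than $\epsilon$ exists with probability at most
$$
\int_\epsilon^1\alpha x^{-1}(1-x)^{\alpha-1}dx\le\epsilon^{-1}(1-\epsilon)^\alpha. \tag{9}
$$
By Theorem 2.2(c) and $\alpha\gg\log n$, the largest atom of $vP/P(v)$ tends to zero under $\Pi$. By Lemma C.1, so does the largest atom of $P$. Now apply (4).

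**Part (b).** Drop the index $j$. Theorem 2.2(b) and Lemma C.1 give $q_P\to q_0$. By compactness and the uniqueness of $P_0$, $P\to P_0$ weakly in posterior probability.

Choose $r_n\to0$ so slowly that $n\lambda_nr_n^2\to\infty$ and both $P(J)$ and $P(J')$ tend to $w$. Here $J'$ is the ball of radius $r_n/2$ about $\sigma$. The part of the fixed neighborhood outside $J$ then has vanishing mass.

Lemma B.1 applies, because $n\lambda_n^2$ equals $n$ or $\alpha$. The Gaussian integral gives
$$
\alpha x_a^2\int_{\mathcal S}e^{-(1+o(1))n\lambda_n\kappa\psi''(\sigma)\Delta^2/2}\,d\Delta\le(1+o(1))\,t_n\sqrt{\frac w{2\pi}}\,\frac{x_a^{3/2}}{\sqrt{u(1-u)}} . \tag{10}
$$
For each $\epsilon>0$, (10) is an asymptotic equality uniformly over $a\in J'$ and $\kappa\ge\epsilon$. This holds because $n\lambda_nr_n^2$ and $n\lambda_n\rho_n$ both diverge.

**Case $t=0$.** Taking $F=1$ in (5) gives $\mathbb E_\Pi\sum_{a\ne b\in J}x_ax_b\to0$. Hence $\sum_{a\in J}x_a^2\to w^2$, and the largest atom in $J$ tends to $w$.

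**Case $t=\infty$.** With $F=1$, the left side of (5) is at most one. Restrict the right side to $a\in J'$, $x_a\ge\epsilon$ and $u\in[\frac14,\frac34]$. This shows that $J'$ contains an atom of mass at least $\epsilon$ with posterior probability $O(1/t_n)+o(1)$.

**Case $0<t<\infty$: moment identities.** For $k_1,\dots,k_l\in\{1,\frac32,2,\dots\}$, put
$$
T(k_1,\dots,k_l)=\sum_{a_1,\dots,a_l\in J\ \rm distinct}\ \prod_i(x_{a_i}/w)^{k_i}.
$$
Let $W=W_n\in[0,1]$ be any function of the restriction of $P$ to $J^c$. Splitting within $J$ leaves $W$ and all other atoms unchanged. So (5) and (10) give
$$
\mathbb E_\Pi[WT(k_1,k_2,k_3,\dots)]=\frac t{\sqrt{2\pi}}\,\mathrm B(k_1-\tfrac12,k_2-\tfrac12)\,\mathbb E_\Pi[WT(k_1+k_2-\tfrac12,k_3,\dots)]+o(1), \tag{11}
$$
where $\mathrm B$ is the beta function.

To justify treating (10) as an equality here, note that $\mathcal E_n^c$ and the atoms in $J\setminus J'$ contribute $o(1)$. The region $\kappa<\epsilon$ contributes at most
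$$
C\sum_ax_a^{3/2}\int_0^1\frac{(\epsilon/\kappa)^{1/4}}{\sqrt{u(1-u)}}\,du\le C\epsilon^{1/4},
$$
and $\epsilon$ is arbitrary.

The law $\mathsf{Br}(t)$ satisfies (11) exactly, with $W=1$. Indeed, its $l$-point intensity is
$$
\frac{f_t(1-\sum_ix_i)}{f_t(1)}\prod_{i=1}^l\frac t{\sqrt{2\pi}}\,x_i^{-3/2},
$$
where $f_t$ is the density of the unconditioned sum. Integrating over $x_1,x_2$ with their sum fixed gives the identity.

**Case $0<t<\infty$: uniqueness.** Pass to a subsequence along which $\mathbb E_\Pi W$ and all the expectations in (11) converge. Let $m(k)=\lim\mathbb E_\Pi[WT(k)]\in[0,1]$.

We have $T(1)\to1$ and $T(k)T(1)=T(k+1)+T(k,1)$. Therefore $m(1)=\lim\mathbb E_\Pi W$, and
$$
m(k)=m(k+1)+b_k\,m(k+\tfrac12),\qquad b_k=\frac t{\sqrt{2\pi}}\mathrm B(k-\tfrac12,\tfrac12)\asymp k^{-1/2}.
$$

This recurrence has at most one bounded solution with a given value of $m(1)$. To see this, multiply the difference of two such solutions by $(-1)^{2k}$. The result $\delta$ satisfies
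$$
\delta(1)=0,\qquad \delta(k+1)=\delta(k)+b_k\,\delta(k+\tfrac12).
$$
If $\delta(\frac32)\ne0$, we may take it to be positive. Then $\delta\ge0$ throughout, and $\delta(k+1)\ge\delta(\frac32)\sum_{i=1}^kb_i\to\infty$ along the integers, a contradiction. Hence $\delta\equiv0$.

By induction on $l$ in (11), every limit $\lim\mathbb E_\Pi[WT]$ equals $(\lim\mathbb E_\Pi W)\,\mathbb E_{\mathsf{Br}(t)}T$.

The power sums $T(2),T(3),\dots$ are continuous and separate points on the space of decreasing nonnegative sequences with sum at most $1/w$. This space is compact in the supremum norm. Products of power sums are linear combinations of the $T(k_1,\dots,k_l)$. The Stone–Weierstrass theorem therefore gives convergence to $\mathsf{Br}(t)$. Since $W$ was arbitrary, it also gives asymptotic independence from the other classes.

In all three cases, (4) and $\alpha/n\to0$ transfer the result from atoms to clusters. ∎

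### Proof of Theorem 4.1

By Lemma 2.1, all population maximizers have the same density and the same score distribution $q_\mu$. Linear independence then determines the weights $w_j$.

Fix a sequence with $\hat p\to p_0$. The entries of $q^*$ are bounded below, so (1) passes to weak limits. Thus $P^*\to P_\mu$, and $v\to v_0$ in $C^2$.

**Locating the mass.** By Theorem 2.2(b), $q_P\to q_\mu$ and $P(v)\to\mu$ in posterior probability.

Under $\mathrm{DP}(\alpha U)$, the mass of a fixed set is a beta variable, and it deviates from its mean by $\epsilon$ with probability $O(e^{-c\alpha})$. Combining this and (9) with Theorem 2.2(c), we get
$$
vP\to\mu U\ \text{weakly},\qquad \max_av(\theta_a)x_a\to0
$$
in posterior probability. The equations $v_0P=\mu U$ and $q_P=q_\mu$ characterize $P_\mu$. By compactness, $P\to P_\mu$.

Take balls $J_j$ about $\sigma_j$ with radius $r_n\to0$. If $r_n$ decreases slowly enough, then $P(J_j)\to w_j$, and the largest atom outside the balls tends to zero.

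**One atom in each ball.** Apply Lemma B.1 with $\lambda_n=1$, $\psi=v_0$ and $F=1$. The integral over $\Delta$ is at most $C\min\{r_n^d,(n\kappa)^{-d/2}\}$. Since $\kappa\ge x_a\min(u,1-u)/2$ and $d\ge3$,
$$
\int_0^1\min\{r_n^d,(n\kappa)^{-d/2}\}\,du\le\frac4{nx_a}\int_0^\infty\min\{r_n^d,s^{-d/2}\}\,ds\le\frac{Cr_n^{d-2}}{nx_a}.
$$
Consequently,
$$
\mathbb E_\Pi\sum_{a\ne b\in J_j}x_ax_b\le o(1)+C\mu\,r_n^{d-2}\longrightarrow0 .
$$
So a single atom carries all but $o(1)$ of the mass of $J_j$. By (4), its cluster has size $(n+\alpha)w_j+o(n)$, and the largest remaining cluster has size $o(n)$. ∎
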